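# Inertia in place of viscosity: strong convergence and the exact saturation exponent of an extragradient-type method for linear restoration problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ofem et al. introduced an extragradient-type method whose inertial step passes through a nonexpansive mapping $K$, while a separate viscosity term selects the limit. We show that, for a consistent unconstrained linear problem $Fu=v$ in Hilbert spaces, the inertial step alone can make this selection. We remove the viscosity term, keep a constant inertial parameter $\phi\in(0,1)$, and use a constant step size with $\eta\|F\|^2<\min\{1/2,1-\phi^2\}$. For every nonexpansive $K$, gradient or not, the iterates converge strongly to the viscosity solution associated with a translate of $\phi K$. Under a Hölder source condition of order $\nu\ne\nu_\phi$, the error after $m$ steps is $O(m^{-\min\{\nu,\nu_\phi\}})$, where

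$$\nu_\phi=\frac{1+3\sqrt{1-\phi^2}}{2+2\sqrt{1-\phi^2}}\in\Big(\frac12,1\Big).$$

For each admissible choice of parameters, we construct $F$ and $K$ for which the error has exact order $m^{-\nu_\phi}$, although every source condition holds. With noisy data, a discrepancy rule gives a convergent regularization method, which is order optimal for $\nu<\nu_\phi$ and saturates at the same exponent.

**Keywords:** variational inequality problem; nonlinear inertia; viscosity; projection and contraction method; iterative regularization; saturation

**Mathematics Subject Classification:** 47H09, 47J25, 65J20, 65K15

## 1. Introduction

Let $H$ and $Y$ be real Hilbert spaces. Given a nonempty closed convex set $M\subset H$ and a mapping $G:H\to H$, the variational inequality problem (VIP) asks for $u^\star\in M$ such that

$$\langle Gu^\star,u-u^\star\rangle\ge0,\quad\forall u\in M.\tag{1.1}$$

Its solution set is written $VI(M,G)$. Standard solvers include the extragradient method [12], the projection and contraction method [8], the subgradient extragradient method [4], and the combination of the last two in [5]. To obtain strong convergence to a specified point of a solution set $Z$, one usually adds a viscosity term [18, 22]. A contraction $f$ is applied with vanishing weights, and the limit is the point

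$$u^\star=P_Zf(u^\star).\tag{1.2}$$

Ofem et al. [20] sought solutions of (1.1) that are also fixed points of a quasi-nonexpansive mapping $S$. Their iteration is

$$\begin{cases}s_m=u_m+\phi_m(Ku_m-Ku_{m-1}),\quad r_m=u_m+\theta_m(Ju_m-Ju_{m-1}),\\ w_m=P_M(s_m-\eta_mGs_m),\quad z_m=P_{T_m}(s_m-\rho\eta_m\delta_mGw_m),\\ u_{m+1}=\alpha_mf(r_m)+\beta_mz_m+\gamma_mSz_m.\end{cases}\tag{1.3}$$

Here $T_m$ is a half-space, $\delta_m$ is the projection and contraction coefficient, and $K,J$ are arbitrary nonexpansive mappings. The mapping $K$ is the unusual feature of (1.3). However, a safeguard forces $\phi_m\|u_m-u_{m-1}\|=o(\alpha_m)$, and $K$ has no influence on the limit.

In [20, Section 6], the method is applied to image restoration with

$$Gu=F^*(Fu-v),\tag{1.4}$$

where $F:H\to Y$ is a bounded linear operator. The operator (1.4) does not contain the $\ell_1$ penalty that motivates that experiment, so prior information about the image has to enter elsewhere. Since $\phi K$ is itself a contraction when $\phi<1$, we ask:

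*Can the contraction in the inertial term do the work of the viscosity term? If so, how fast is the resulting method on an ill-posed problem?*

We answer both questions for (1.4) with $M=H$, $S=I$, $v\in\operatorname{ran}F$, and constant parameters $\phi\in(0,1)$, $\rho\in(0,2)$, $\eta\|F\|^2<\min\{1/2,1-\phi^2\}$. The relevant contraction is $f(u)=u_1+\phi(Ku-Ku_0)$. The rate is governed by the *source element* $\xi=f(u^\star)-u^\star$.

Three lines of earlier work are close to this problem.

First, with a fixed linear step $T$, the recursion $u_{m+1}=T(u_m+f(u_m)-f(u_{m-1}))$ has the form of the decentralized method of Li, Shi and Yan [14], a relative of the primal–dual methods in [6, 15]. The conservation law that identifies our limit is familiar there. The convergence theory of such methods assumes a Lagrange multiplier, as does the regularization theory of Molinari et al. [16]. In our setting, this means $\xi\in\operatorname{ran}F^*$, which is automatic in finite dimensions but not for ill-posed problems.

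Second, Landweber-type and dual gradient methods with strongly convex penalties converge without a multiplier, and rates are known under source conditions [9, 10]. These analyses use the Bregman distance of the penalty. If $K$ is not a gradient, there is no such penalty.

Third, Obmann and Haltmeier [19] allow a non-gradient contraction $f$, which they assume weakly continuous. For data $v^\varepsilon$ with noise level $\varepsilon$, they solve $F^*(Fu-v^\varepsilon)+a(u-f(u))=0$ and prove convergence to (1.2). If $\xi\in\operatorname{ran}F^*$, the a priori choice $a\asymp\varepsilon$ gives the error $O(\varepsilon^{1/2})$ with $O(\varepsilon^{-1}|\log\varepsilon|)$ iterations [19, Theorems 3.2 and 3.7]. This is the closest result that we know.

In the setting above, our contributions are the following.

- For every nonexpansive $K$, the iterates converge strongly to (1.2). No vanishing parameter, multiplier, potential or weak continuity is needed. Convergence is linear if $F$ has closed range.
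- If $\xi\in\operatorname{ran}(F^*F)^\nu$ with $\nu\ne\nu_\phi$, the error is $O(m^{-\min\{\nu,\nu_\phi\}})$. At $\nu=\nu_\phi$, our bound has an extra factor $\sqrt{\log m}$.
- The exponent $\nu_\phi$ is exact over the class of all $F$ and $K$. For each admissible choice of parameters, there is an example with $\xi=0$ and error of order $m^{-\nu_\phi}$.
- An a posteriori stopping rule gives the error $O(\varepsilon^{2\mu/(2\mu+1)})$, where $\mu=\min\{\nu,\nu_\phi\}$ and $\nu\neq\nu_\phi$. Under the source condition of [19], this is $O(\varepsilon^{1/2})$ in $O(\varepsilon^{-1})$ iterations. For $\nu>1/2$, both bounds are better.

Section 2 collects standard tools. Section 3 contains the algorithm and the upper bounds, and Section 4 the extremal example. Section 5 treats restoration from noisy data, and Section 6 concludes.

## 2. Preliminaries

A mapping $K$ is *nonexpansive* if $\|Ku-Kw\|\le\|u-w\|$ for all $u,w$. A *contraction* is a Lipschitz mapping with constant less than one. The metric projection onto $Z$ is denoted by $P_Z$.

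**Lemma 2.1** ([2]). *Let $Z=\{u:Fu=v\}\neq\emptyset$, and let $f$ be a contraction. Then (1.2) has a unique solution. It is characterized by $u^\star\in Z$ and $f(u^\star)-u^\star\perp\ker F$.*

**Lemma 2.2** (see [3, Lemma 2.3]). *Let $\Phi:H\to\mathbb R$ be convex with a $1/\delta$-Lipschitz gradient, and let $x^+=\sigma-\delta\nabla\Phi(\sigma)$. Then*

$$2\delta\big(\Phi(x^+)-\Phi(x)\big)\le\|\sigma-x\|^2-\|x^+-x\|^2,\quad\forall x\in H.$$

**Lemma 2.3.** *Let $0\le B\le I$ be self-adjoint, let $\xi\perp\ker B$, and put $a_m=\|(I-B)^{m-1}\xi\|$. Then $a_m$ is nonincreasing and tends to zero. If $\xi\in\operatorname{ran}B^\nu$ with $\nu>0$, then $\sum_m m^{2\nu-1}a_m^2<\infty$ and $a_m=O(m^{-\nu})$.*

*Proof.* Apply the spectral theorem. For $\lambda\in(0,1]$, we have $(1-\lambda)^{m-1}\le e^{1-m\lambda}$, and $\lambda^{2\nu}\sum_m m^{2\nu-1}e^{-2m\lambda}$ is bounded. □

**Lemma 2.4** (Kirszbraun–Valentine [11, 21]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

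## 3. Main results

We work under the following conditions.

$(C_1)$ $F:H\to Y$ is linear, $\|F\|^2\le L$, and $Z=\{u:Fu=v\}\ne\emptyset$.

$(C_2)$ $K:H\to H$ is nonexpansive and $\phi\in(0,1)$.

$(C_3)$ $\rho\in(0,2)$ and $0<\eta L<\min\{1/2,1-\phi^2\}$.

$(C_4)$ The available data satisfy $\|v^\varepsilon-v\|\le\varepsilon$, where $\varepsilon\ge0$. We put $G^\varepsilon u=F^*(Fu-v^\varepsilon)$.

**Algorithm 3.1.**

**Initialization:** Choose $u_0,u_1\in H$ and set $m=1$.

**Step 1:** Compute $s_m=u_m+\phi(Ku_m-Ku_{m-1})$ and $w_m=s_m-\eta G^\varepsilon s_m$.

**Step 2:** If $G^\varepsilon w_m=0$, put $\delta_m=1$. Otherwise, put

$$\delta_m=\frac{\langle G^\varepsilon s_m,G^\varepsilon w_m\rangle}{\|G^\varepsilon w_m\|^2}.$$

**Step 3:** Compute $u_{m+1}=s_m-\rho\eta\delta_mG^\varepsilon w_m$. Increase $m$ by one and return to Step 1.

**Remark 3.1.** This is (1.3) with $M=H$, $S=I$, $\alpha_m=0$, $\phi_m=\phi$ and $\eta_m=\eta$. The second extrapolation disappears with the viscosity term. We do not stop when $s_m\in Z$, since $s_m$ need not be the selected solution.

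Throughout, put

$$f(u)=u_1+\phi(Ku-Ku_0),\qquad u^\star=P_Zf(u^\star),\qquad\xi=f(u^\star)-u^\star.$$

Any contraction $f$ with constant $\phi$ arises in this way: take $K=f/\phi$ and $u_1=f(u_0)$. We also put

$$\kappa=\sqrt{1-\phi^2},\qquad\gamma=\frac{1-\kappa}{1+\kappa},\qquad\nu_\phi=1-\frac\gamma2=\frac{1+3\kappa}{2+2\kappa}.\tag{3.1}$$

We first rewrite the iteration. Let

$$A=F^*F,\qquad D=I-\eta A,\qquad B=\rho\eta DA,\qquad\bar\delta=(1-\eta L)^{-1}.$$

Since $G^\varepsilon w_m=DG^\varepsilon s_m$, the number $\delta_m$ is either $1$ or a Rayleigh quotient of $D^{-1}$. Thus $(C_3)$ gives

$$1\le\delta_m\le\bar\delta\le2,\qquad\bar\delta\|B\|\le\rho\eta L<1,\qquad\phi^2\bar\delta<1.\tag{3.2}$$

Also, $\ker B=\ker F$ and $\operatorname{ran}B^\nu=\operatorname{ran}A^\nu$. Define the invertible operator $Q=(\rho\eta)^{1/2}(I-\eta FF^*)^{1/2}$, and put $R=QF$ and $n=Q(v^\varepsilon-v)$. Then $R^*R=B$. Set

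$$x_m=u_m-u^\star,\quad\sigma_m=s_m-u^\star,\quad k_m=\phi(Ku_m-Ku^\star),\quad y_m=x_m-k_{m-1},\quad d_m=\|u_m-u_{m-1}\|.$$

We have $y_1=\xi$, $\sigma_m=y_m+k_m$, and

$$x_{m+1}-\sigma_m=y_{m+1}-y_m=-\delta_mR^*(R\sigma_m-n).\tag{3.3}$$

In particular, $y_m\perp\ker F$ for every $m\ge1$. This is the conservation law mentioned in the introduction. By $(C_2)$,

$$\|k_m\|\le\phi\|x_m\|,\qquad\|\sigma_m-x_m\|\le\phi d_m,\qquad\|y_{m+1}-y_m\|\le d_m+d_{m+1}.\tag{3.4}$$

Finally, define

$$E_m=\|Rx_m-n\|^2+d_m^2/\bar\delta.$$

Since $Rx_m-n=Q(Fu_m-v^\varepsilon)$, this quantity is comparable to $\|Fu_m-v^\varepsilon\|^2+d_m^2$.

The letters $c,C$ denote positive constants that never depend on $m$, $\varepsilon$ or $v^\varepsilon$. In Lemmas 3.1–3.3, they depend only on $\phi,\rho,\eta,L$.

**Lemma 3.1.** *With $c_0=1-\eta L-\phi^2>0$, for every $m\ge1$,*

$$E_{m+1}\le E_m-c_0d_m^2,\tag{3.5}$$

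$$E_{m+1}\le C(d_m+d_{m+1})(\|x_m\|+\|x_{m+1}\|)+C\varepsilon^2.\tag{3.6}$$

*Proof.* Apply Lemma 2.2 to $\Phi(x)=\frac12\|Rx-n\|^2$ with $\sigma=\sigma_m$ and $x=x_m$. By (3.2)–(3.4),

$$\|Rx_{m+1}-n\|^2\le\|Rx_m-n\|^2+\phi^2d_m^2-d_{m+1}^2/\bar\delta,$$

which is (3.5).

Next, let $r=R\sigma_m-n$ and $r^+=Rx_{m+1}-n=(I-\delta_mRR^*)r$. By (3.2), $\|r\|\le C\|r^+\|$ and

$$\|r^+\|^2\le\langle r,r^+\rangle=\langle R^*r,x_{m+1}\rangle-\langle r,n\rangle\le(d_m+d_{m+1})\|x_{m+1}\|+\tfrac12\|r^+\|^2+C\varepsilon^2.$$

Together with $d_{m+1}^2\le d_{m+1}(\|x_m\|+\|x_{m+1}\|)$, this gives (3.6). □

The next lemma is a discrete Caccioppoli argument. It converts mean-square bounds into bounds for the last iterate, and it takes the place of Fejér monotonicity.

**Lemma 3.2.** *For every $m\ge1$,*

$$\|x_m\|^2+mE_m\le\frac Cm\sum_{j=\lfloor m/2\rfloor}^m\|x_j\|^2+Cm\varepsilon^2.\tag{3.7}$$

*Proof.* For $m\le2$, this follows from the definition of $E_m$. Let $m\ge3$ and $p=\lfloor m/2\rfloor$, and put

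$$U^2=\sum_{j=p}^m\|x_j\|^2,\qquad W^2=\sum_{j=p+1}^m(j-p)^2d_j^2,\qquad\Sigma=\sum_{j=p+2}^m\big(2(j-p)-3\big)E_j.$$

Summation by parts, using (3.5) and $c_0d_m^2\le E_m$, gives

$$c_0\sum_{j=p+2}^m(j-p-1)^2d_j^2\le\Sigma.$$

Since $d_{p+1}^2\le2U^2$, we obtain $W^2\le2U^2+C\Sigma$. On the other hand, (3.6) and the Cauchy–Schwarz inequality give $\Sigma\le CWU+Cm^2\varepsilon^2$. Hence

$$W^2+\Sigma\le C(U^2+m^2\varepsilon^2).$$

As $E_j$ is nonincreasing, $\Sigma\ge(m-p-1)^2E_m\ge m^2E_m/16$. Finally, summing $\|x_m\|\le\|x_i\|+\sum_{j=i+1}^md_j$ over $p\le i\le m$ gives

$$\sqrt{m-p+1}\,\|x_m\|\le U+W.$$

These estimates prove (3.7). □

We now compare the iterates with a Landweber sequence that uses the same numbers $\delta_m$:

$$\ell_1=\xi,\qquad\ell_{m+1}=\ell_m-\delta_mR^*(R\ell_m-n).$$

Let $a_m=\|(I-B)^{m-1}\xi\|$, and put

$$e_m=\sigma_m-\ell_m,\qquad c_m=\sum_{j=1}^{m-1}\delta_je_j,\qquad P_m=\langle Bc_m,c_m\rangle.$$

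From (3.3),

$$y_m-\ell_m=-Bc_m,\qquad k_m=e_m+Bc_m,\qquad x_{m+1}-\ell_{m+1}=(I-\delta_mB)e_m.\tag{3.8}$$

**Lemma 3.3.** *For $1\le p\le m$,*

$$\|\ell_m\|\le a_m+C\sqrt m\,\varepsilon,\tag{3.9}$$

$$\sum_{j=p}^m\|x_j\|^2\le C\Big(P_p+\|x_p\|^2+\sum_{j=p}^m\|\ell_j\|^2\Big).\tag{3.10}$$

*Consequently,*

$$\|x_m\|^2+mE_m\le\frac Cm\Big(\|x_0\|^2+\|x_1\|^2+\sum_{j=1}^ma_j^2\Big)+Cm\varepsilon^2.\tag{3.11}$$

*Proof.* Put $\pi_m(\lambda)=\prod_{j<m}(1-\delta_j\lambda)$ and $g_m(\lambda)=(1-\pi_m(\lambda))/\lambda$. Then

$$\ell_m=\pi_m(B)\xi+g_m(B)R^*n.$$

On the spectrum of $B$, we have $0\le\pi_m\le(1-\lambda)^{m-1}$ and $0\le g_m\le\min\{2m,1/\lambda\}$. Thus $\|g_m(B)R^*\|\le\sqrt{2m}$, and (3.9) follows.

By (3.8), (3.2) and (3.4),

$$\begin{aligned}P_{j+1}-P_j&=\delta_j\big(\|k_j\|^2-\|Bc_j\|^2-\langle(I-\delta_jB)e_j,e_j\rangle\big)\\&\le\bar\delta\phi^2\|x_j\|^2-\|x_{j+1}-\ell_{j+1}\|^2.\end{aligned}$$

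Sum over $p\le j<m$, and write $X^2=\sum_{j=p}^m\|x_j\|^2$. Minkowski's inequality gives

$$X\le\|x_p\|+\Big(\sum_{j=p}^m\|\ell_j\|^2\Big)^{1/2}+P_p^{1/2}+\phi\bar\delta^{1/2}X.$$

Since $\phi^2\bar\delta<1$, this proves (3.10). Taking $p=1$, where $P_1=0$, and using (3.7) and (3.9), we obtain (3.11). □

**Theorem 3.1.** *Assume $(C_1)$–$(C_3)$ and exact data. Then the sequence generated by Algorithm 3.1 converges strongly to $u^\star=P_Zf(u^\star)$, and $\|Fu_m-v\|=o(m^{-1/2})$. If $\operatorname{ran}F$ is closed, then $\|u_m-u^\star\|\le Cq^m$ for some $q\in(0,1)$.*

*Proof.* Lemmas 2.1 and 2.3 give $a_m\to0$. The right-hand side of (3.11), with $\varepsilon=0$, therefore tends to zero. This proves the first two assertions.

Suppose that $\operatorname{ran}F$ is closed. Then $B$ is bounded below on $(\ker F)^\perp$, so

$$\sum_ja_j^2\le C\|\xi\|^2\le C(\|x_0\|^2+\|x_1\|^2),$$

with a constant independent of the starting points. Restart the algorithm at $(u_p,u_{p+1})$. Since $y_{p+1}\perp\ker F$, Lemma 2.1 shows that the selected solution is still $u^\star$. Hence (3.11) gives

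$$\|x_{p+m}\|^2+\|x_{p+m+1}\|^2\le\frac Cm\big(\|x_p\|^2+\|x_{p+1}\|^2\big),\quad p\ge0,\ m\ge1.$$

Fixing $m\ge2C$ and iterating proves linear convergence. □

**Remark 3.2.** Under the conditions of [20], the iteration (1.3) cannot converge linearly when $f(u^\star)\ne u^\star$. Indeed, its last line and [20, (3.37)] give, for large $m$,

$$\alpha_m\|f(r_m)-u^\star\|\le\|u_{m+1}-u^\star\|+2\|u_m-u^\star\|+\|u_{m-1}-u^\star\|.$$

Since $f(r_m)\to f(u^\star)$ and $\sum\alpha_m=\infty$, the errors are not even summable.

Estimate (3.11) cannot give a rate better than $m^{-1/2}$. To go further, we use a weighted inequality, and this is where $\nu_\phi$ enters.

**Lemma 3.4.** *Let $\mathbf c:[1,T]\to H$ be continuous and piecewise affine, with $\mathbf c(1)=0$. Then*

$$(1-\kappa)T^{1-\gamma}\langle B\mathbf c(T),\mathbf c(T)\rangle\le\int_1^Tt^{1-\gamma}\big(\|\mathbf c'+B\mathbf c\|^2-\phi^2\|\mathbf c'\|^2\big)\,dt.$$

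*Proof.* Put

$$V(t)=(1-\kappa)t^{1-\gamma}\langle B\mathbf c,\mathbf c\rangle+\kappa^2\gamma t^{-\gamma}\|\mathbf c\|^2.$$

By (3.1), $1-\phi^2=\kappa^2$ and $(1-\kappa)(1-\gamma)=2\kappa\gamma$. Expanding both sides then verifies the identity

$$t^{1-\gamma}\big(\|\mathbf c'+B\mathbf c\|^2-\phi^2\|\mathbf c'\|^2\big)-V'(t)=t^{1-\gamma}\Big\|\kappa\mathbf c'+B\mathbf c-\frac{\kappa\gamma}t\mathbf c\Big\|^2.$$

Integrate, and use $V(1)=0$. □

**Remark 3.3.** Lemma 3.4 is a weighted maximal regularity estimate with an explicit constant. The qualitative theory for power weights is in [1]. Sharp weighted estimates are a known way to treat nonlinear parabolic systems under conditions on the ellipticity ratio; see [13].

**Theorem 3.2.** *Assume $(C_1)$–$(C_4)$ and $\xi\in\operatorname{ran}(F^*F)^\nu$ for some $\nu>0$. Define*

$$\psi(m)=\begin{cases}m^{-\nu},&\nu<\nu_\phi,\\ m^{-\nu_\phi}\sqrt{\log(m+1)},&\nu=\nu_\phi,\\ m^{-\nu_\phi},&\nu>\nu_\phi.\end{cases}$$

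*Then, for every $m\ge1$,*

$$\|u_m-u^\star\|+\sqrt m\,\big(\|Fu_m-v^\varepsilon\|+\|u_m-u_{m-1}\|\big)\le C\big(\psi(m)+\sqrt m\,\varepsilon\big).\tag{3.12}$$

*Proof.* If $\nu\le1/2$, Lemma 2.3 gives $\sum_{j\le m}a_j^2\le Cm^{1-2\nu}$, and (3.11) proves the result. If $\nu\ge1$, we may replace $\nu$ by a number in $(\nu_\phi,1)$. So assume $1/2<\nu<1$. Then $\sum a_j^2<\infty$, and (3.11) gives

$$\|x_m\|^2\le C(m^{-1}+m\varepsilon^2),\qquad d_m\le C(m^{-1}+\varepsilon).\tag{3.13}$$

Put

$$\omega(j)=\psi(j)+\sqrt j\,\varepsilon,\qquad b_j=a_j+\frac1j,\qquad h_j=2\big(d_j+d_{j+1}+\|\ell_j\|+\|\ell_{j+1}\|\big).$$

Lemma 2.3, (3.9) and (3.13) yield

$$\sum_jj^{2\nu-1}b_j^2<\infty,\qquad b_j\le C\psi(j),\qquad h_j\le C(b_j+\sqrt j\,\varepsilon)\le C\omega(j).\tag{3.14}$$

The rest of the proof consists of three claims.

**Claim 1.** For every $p\ge1$,

$$p^{1-\gamma}P_p\le C\sum_{j<p}j^{1-\gamma}(\|x_j\|+h_j)h_j.$$

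Let $t_1=1$ and $t_{j+1}=t_j+\delta_j$, so that $j\le t_j\le2j$. Let $\mathbf c$ be the piecewise affine function with $\mathbf c(t_j)=c_j$. On $(t_j,t_{j+1})$, (3.8) gives

$$\mathbf c'=e_j,\qquad\mathbf c'+B\mathbf c=k_j+(t-t_j)Be_j.$$

Since $\delta_jBe_j=(\ell_{j+1}-\ell_j)-(y_{j+1}-y_j)$, the last term has norm at most $h_j/2$. Moreover,

$$\|k_j\|\le\phi\|x_j\|\le\phi\|e_j\|+h_j/2,\qquad\|e_j\|\le\|x_j\|+h_j.$$

Therefore,

$$\|\mathbf c'+B\mathbf c\|^2-\phi^2\|\mathbf c'\|^2\le2\|e_j\|h_j+h_j^2\le3(\|x_j\|+h_j)h_j.$$

Apply Lemma 3.4 with $T=t_p$.

**Claim 2.** For every $p\ge1$,

$$\sum_{j\le p}j^{1-\gamma}\omega(j)(b_j+\sqrt j\,\varepsilon)\le Cp^{2-\gamma}\omega(p)^2.$$

Recall that $2-\gamma=2\nu_\phi$. By (3.14) and the Cauchy–Schwarz inequality,

$$\sum_{j\le p}j^{1-\gamma}\psi(j)b_j\le C\Big(\sum_{j\le p}j^{4\nu_\phi-2\nu-1}\psi(j)^2\Big)^{1/2}.$$

In the three cases defining $\psi$, the right-hand side is at most a constant times $p^{2(\nu_\phi-\nu)}$, $\log(p+1)$ and $1$, respectively. Each of these equals $p^{2-\gamma}\psi(p)^2$.

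For the other terms, use $b_j\le C\psi(j)$ and $\psi(j)\le p\psi(p)/j$. Their sum is at most

$$C\varepsilon p^{5/2-\gamma}\psi(p)+C\varepsilon^2p^{3-\gamma}\le Cp^{2-\gamma}\omega(p)^2.$$

**Claim 3.** Estimate (3.12) holds.

Fix $N$, and let $\Gamma=\max_{1\le j\le N}\|x_j\|/\omega(j)$. Claims 1 and 2, with (3.14), give

$$P_p\le C(\Gamma+1)\,p\,\omega(p)^2,\quad p\le N.$$

For $2\le m\le N$, take $p=\lfloor m/2\rfloor$. By (3.7) and (3.10),

$$\|x_m\|^2+mE_m\le\frac Cm\Big(P_p+\|x_p\|^2+\sum_{j=p}^m\|\ell_j\|^2\Big)+Cm\varepsilon^2.$$

For $p\le j\le m$, we have $\|\ell_j\|\le C\omega(j)\le C\omega(m)$. Also, (3.13) gives $\|x_p\|^2/m\le C\omega(m)^2$. Hence

$$\|x_m\|^2+mE_m\le C(\Gamma+1)\omega(m)^2.\tag{3.15}$$

This also holds for $m=1$, by (3.11). It follows that $\Gamma^2\le C(\Gamma+1)$. Thus $\Gamma$ is bounded independently of $N$ and $\varepsilon$, and (3.15) proves (3.12). □

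**Remark 3.4.** Below $\nu_\phi$, the source condition is almost necessary, for every $K$. Suppose that the data are exact and $\|x_m\|=O(m^{-\theta})$ with $0<\theta<1$. By (3.3),

$$\xi=y_N+B\sum_{j<N}\delta_j\sigma_j.\tag{3.16}$$

The spectral projection of $\xi$ onto $[0,1/N]$ therefore has norm $O(N^{-\theta})$. Consequently, $\xi\in\operatorname{ran}(F^*F)^\nu$ for all $0<\nu<\theta$.

## 4. An extremal example

We now show that $\nu_\phi$ cannot be increased. We prescribe an orbit, verify a Lipschitz inequality along it, and recover $K$ by extension. The orbit follows self-similar curves that annihilate the square in the proof of Lemma 3.4. Building an equation around a self-similar solution is a familiar technique for parabolic systems; see, for instance, [17].

**Theorem 4.1.** *Let $\phi\in(0,1)$, and let $\rho,\eta,L$ satisfy $(C_3)$. There exist a separable Hilbert space $H$, an operator $F:H\to H$ with $\|F\|^2=L$, a nonexpansive mapping $K$, and starting points $u_0,u_1$ with the following property. For exact data $v=0$, one has $u^\star=\xi=0$, and Algorithm 3.1 satisfies*

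$$c\,m^{-\nu_\phi}\le\|u_m-u^\star\|\le C\,m^{-\nu_\phi},\quad\forall m\ge1.$$

*Proof.* Once $\xi=0$ is established, the upper bound follows from Theorem 3.2.

Let $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ denote the inner product and norm of $L^2((0,\infty),\lambda^p\,d\lambda)$, and put

$$\widehat H=L^2\big((0,\infty),(\lambda^{1+\gamma}+\lambda^{1+2\gamma})\,d\lambda\big).$$

The first weight produces the critical decay. The second provides a margin that absorbs the discretization errors. For $t\ge1$, define the following functions of $\lambda$:

$$\hat y(t)=t^\gamma e^{-\lambda t/\kappa},\qquad\hat x(t)=-\frac{\hat y'(t)}\lambda=\Big(\frac1\kappa-\frac\gamma{\lambda t}\Big)\hat y(t),\qquad\hat k(t)=\hat x(t)-\hat y(t).$$

Primes denote derivatives in $t$.

Let $\hat z$ be any of these three curves. For integers $i,j\ge0$, the function $\lambda^i\hat z^{(j)}(t)$ has the form $t^{\gamma-i-j}g(\lambda t)$, where $g(s)$ is a polynomial times $s^{-1}e^{-s/\kappa}$. For $p>1$, its $\|\cdot\|_p$ norm is therefore a constant times $t^{\gamma-i-j-(p+1)/2}$. In $\widehat H$, this gives

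$$\|\lambda^i\hat z^{(j)}(t)\|\le Ct^{-\nu_\phi-i-j}\ \ (i,j\le2),\qquad\|\hat x(t)\|\ge ct^{-\nu_\phi},\qquad\|\hat y'(t)\|\ge ct^{-\nu_\phi-1}.\tag{4.1}$$

**Claim 1.** For all $t,s\ge1$,

$$\phi^2\|\hat x(t)-\hat x(s)\|^2-\|\hat k(t)-\hat k(s)\|^2\ge c\Big(\frac1t-\frac1s\Big)^2.\tag{4.2}$$

Pointwise in $\lambda$,

$$\phi^2\hat x(t)\hat x(s)-\hat k(t)\hat k(s)=\hat y(t)\hat y(s)\Big[\frac{2(1-\kappa)}\kappa-\frac{(1-\kappa)\gamma(t+s)}{\lambda ts}-\frac{\kappa^2\gamma^2}{\lambda^2ts}\Big].$$

Under the probability density proportional to $\lambda^pe^{-\lambda(t+s)/\kappa}$, the means of $\lambda^{-1}$ and $\lambda^{-2}$ are

$$\frac{t+s}{\kappa p}\qquad\text{and}\qquad\frac{(t+s)^2}{\kappa^2p(p-1)}.$$

Put

$$\Xi=\frac{(t+s)^2}{4ts}\ge1,\qquad\chi_p=\frac{2\gamma}p+\frac{\gamma(1-\gamma)}{p(p-1)}.$$

Since $(1-\kappa)/\kappa=2\gamma/(1-\gamma)$, integration gives

$$\phi^2\langle\hat x(t),\hat x(s)\rangle_p-\langle\hat k(t),\hat k(s)\rangle_p=\frac{4\gamma}{1-\gamma}(1-\chi_p\Xi)\langle\hat y(t),\hat y(s)\rangle_p.$$

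Apply this to the pairs $(t,t)$, $(s,s)$ and $(t,s)$. We obtain

$$\begin{aligned}&\phi^2\|\hat x(t)-\hat x(s)\|_p^2-\|\hat k(t)-\hat k(s)\|_p^2\\&\qquad=\frac{4\gamma}{1-\gamma}\Big[(1-\chi_p)\|\hat y(t)-\hat y(s)\|_p^2+2\chi_p(\Xi-1)\langle\hat y(t),\hat y(s)\rangle_p\Big].\end{aligned}$$

The last term is nonnegative. Moreover, $\chi_{1+\gamma}=1$ and $\chi_{1+2\gamma}<1$, and $\|\hat y(t)\|_{1+2\gamma}$ is a positive multiple of $1/t$. Adding the identities for $p=1+\gamma$ and $p=1+2\gamma$, and using the reverse triangle inequality, proves (4.2).

We now define the operator. The function $a\mapsto\rho\eta a(1-\eta a)$ maps $[0,L]$ increasingly onto an interval $[0,\lambda_0]$. Denote its inverse by $a(\lambda)$. Let $H_0\subset\widehat H$ consist of the functions supported in $(0,\lambda_0]$, and let $\Pi$ be the orthogonal projection onto $H_0$. Applying $\Pi$ changes the functions in (4.1) by amounts that are exponentially small in $t$.

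Set $H=H_0\oplus\mathbb R\mathbf e$, where $\mathbf e$ is a unit vector. Let $F$ be multiplication by $\sqrt{a(\lambda)}$ on $H_0$, and let $F\mathbf e=0$. Then $\|F\|^2=L$, and $B$ is multiplication by $\lambda$ on $H_0$. For $v=0$ and $B\sigma\ne0$, Step 2 of the algorithm assigns to $s_m=\sigma$ the coefficient

$$\delta(\sigma)=\frac{\langle D^{-1}B\sigma,B\sigma\rangle}{\|B\sigma\|^2}\in[1,\bar\delta].$$

Since $D^{-1}-I=\rho^{-1}BD^{-2}$, we have

$$0\le\delta(\sigma)-1\le C\|B^2\sigma\|/\|B\sigma\|.\tag{4.3}$$

**Claim 2.** For every sufficiently large $t$, there exists $\delta\in[1,\bar\delta]$ such that

$$\sigma(t,\delta):=\frac1\delta\,\Pi\int_t^{t+\delta}\hat x(s)\,ds\quad\text{satisfies}\quad\delta(\sigma(t,\delta))=\delta=1+O(1/t).$$

Since $\lambda\hat x=-\hat y'$, (4.1) gives, uniformly for $\delta\in[1,\bar\delta]$,

$$\|B\sigma(t,\delta)\|\ge ct^{-\nu_\phi-1},\qquad\|B^2\sigma(t,\delta)\|\le Ct^{-\nu_\phi-2}.$$

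Thus $\delta\mapsto\delta(\sigma(t,\delta))$ is a continuous self-map of $[1,\bar\delta]$. It has a fixed point, and (4.3) gives the estimate.

Choose a large $t_2$. For $m\ge2$, let $\delta_m$ be given by Claim 2 at $t=t_m$, and define

$$t_{m+1}=t_m+\delta_m,\quad y_m=\Pi\hat y(t_m),\quad\sigma_m=\sigma(t_m,\delta_m),\quad k_m=\sigma_m-y_m,\quad x_{m+1}=y_{m+1}+k_m.$$

By construction,

$$y_{m+1}=y_m-\delta(\sigma_m)B\sigma_m.\tag{4.4}$$

**Claim 3.** If $t_2$ is sufficiently large, then

$$\|k_m-k_i\|\le\phi\|x_m-x_i\|\quad\text{and}\quad\|k_m\|\le\phi\|x_m\|,\qquad i>m\ge3.$$

The constants in this claim do not depend on $t_2$. We have $x_m=\sigma_{m-1}+y_m-y_{m-1}$. Taylor's formula, (4.1) and Claim 2 therefore give, with $t=t_m$,

$$\begin{aligned}k_m&=\hat k(t)+\tfrac12\hat x'(t)+O(t^{-\nu_\phi-2}),\\x_m&=\hat x(t)-\tfrac12\hat x'(t)+\hat y'(t)+O(t^{-\nu_\phi-2}).\end{aligned}\tag{4.5}$$

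Let $s=t_i\ge t+1$ and $\Theta=t^{-\nu_\phi}(1-t/s)$. Then $\Theta\ge\frac12t^{-\nu_\phi-1}$. Integrating the derivative bounds in (4.1) gives

$$\|\hat z(t)-\hat z(s)\|\le C\Theta,\qquad\|\hat z'(t)-\hat z'(s)\|\le C\Theta/t.$$

Hence

$$x_m-x_i=\hat x(t)-\hat x(s)+O(\Theta/t),\qquad k_m-k_i=\hat k(t)-\hat k(s)+O(\Theta/t).$$

Since $1/t-1/s=t^{-\gamma/2}\Theta$, Claim 1 implies

$$\phi^2\|x_m-x_i\|^2-\|k_m-k_i\|^2\ge(ct^{-\gamma}-Ct^{-1})\Theta^2.$$

As $\gamma<1$, this is nonnegative when $t_2$ is large. Letting $i\to\infty$ gives the second inequality of the claim.

Fix such a $t_2$, large enough that (4.1) and (4.5) also give

$$\|x_m\|\ge ct_m^{-\nu_\phi},\quad m\ge3.\tag{4.6}$$

**Claim 4.** The sequence $\{x_m\}_{m\ge3}$ is the tail of an orbit of Algorithm 3.1 with $u^\star=\xi=0$.

The function $g=y_2/\lambda$ belongs to $H_0$, since $\gamma>0$. For a large number $\Lambda$, put

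$$y_1=0,\qquad k_1=\sigma_1=\Lambda\mathbf e-g/\delta(g),\qquad x_2=y_2+k_1,\qquad x_1=k_0=\Lambda^2\mathbf e,\qquad x_0=\Lambda^3\mathbf e.$$

Then $\delta(\sigma_1)=\delta(g)$, so (4.4) holds for $m=1$ as well.

The vectors $x_m$ with $m\ge3$ and $k_m$ with $m\ge2$ form a bounded set that does not depend on $\Lambda$. For $m\in\{0,1,2\}$, uniformly in $i>m$, we therefore have

$$\|x_m-x_i\|=\Lambda^{3-m}(1+o(1)),\qquad\|k_m-k_i\|=O(\Lambda^{2-m}),\qquad\Lambda\to\infty.$$

The same holds with $(x_i,k_i)$ replaced by $(0,0)$. For large $\Lambda$, the assignment $0\mapsto0$, $x_m\mapsto k_m/\phi$ $(m\ge0)$ is thus well defined and nonexpansive. By Lemma 2.4, it extends to a nonexpansive mapping $K:H\to H$.

Start Algorithm 3.1 from $u_0=x_0$ and $u_1=x_1$. Then $u_1=\phi Ku_0$, so $f=\phi K$ and $u^\star=\xi=0$. For all $m\ge1$, we have $x_m=y_m+k_{m-1}$ and $\sigma_m=y_m+k_m$. Induction using (4.4) now gives $s_m=\sigma_m$ and $u_m=x_m$. This proves the claim.

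Finally, $t_m\le t_2+2m$ and $x_1,x_2\ne0$, so (4.6) gives the lower bound. □

## 5. Application to restoration problem

For noisy data, the iteration has to be stopped. Fix any $\tau>1$, and let $m_\varepsilon$ be the first index $m\ge1$ for which

$$\|Fu_m-v^\varepsilon\|+\|u_m-u_{m-1}\|\le\tau\varepsilon.\tag{5.1}$$

The second term is included because an inertial iterate may fit the data while it is still moving towards the selected solution.

**Theorem 5.1.** *Assume $(C_1)$–$(C_4)$ with $\varepsilon>0$, and keep $u_0,u_1$ fixed. Then $m_\varepsilon$ is finite, and $\|u_{m_\varepsilon}-u^\star\|\to0$ as $\varepsilon\to0$, uniformly over the admissible data.*

*If, in addition, $\xi\in\operatorname{ran}(F^*F)^\nu$ with $0<\nu\ne\nu_\phi$, and $\mu=\min\{\nu,\nu_\phi\}$, then*

$$m_\varepsilon=O\big(\varepsilon^{-2/(2\mu+1)}\big),\qquad\|u_{m_\varepsilon}-u^\star\|=O\big(\varepsilon^{2\mu/(2\mu+1)}\big).\tag{5.2}$$

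*Proof.* Under the source condition, take $\psi(m)=m^{-\mu}$. Without it, take

$$\psi(m)^2=\frac1m\Big(1+\sum_{j\le m}a_j^2\Big).$$

In both cases, $\psi$ is positive, nonincreasing, tends to zero, and satisfies $\sum_{j\le m}\psi(j)\le Cm\psi(m)$. By Theorem 3.2 or (3.11), together with (3.4),

$$\|x_m\|+\|\sigma_m\|+\sqrt{mE_m}\le C\big(\psi(m)+\sqrt m\,\varepsilon\big).\tag{5.3}$$

Let $N$ be the least positive integer with $\psi(N)\le\sqrt N\varepsilon$, and put $\Delta=\sqrt N\varepsilon$.

**Claim 1.** $m_\varepsilon\le CN$.

By (5.3) and (3.5),

$$\|\sigma_m\|\le C\sqrt m\,\varepsilon\quad(m\ge N),\qquad\sum_{m\ge N}d_m^2\le C\varepsilon^2.\tag{5.4}$$

Suppose that (5.1) fails at some $m\ge N$. Put $\tau'=(1+\tau)/2$ and $r=Fs_m-v^\varepsilon$. Then $\|r\|>\tau\varepsilon-(1+\sqrt L)d_m$. So either $d_m\ge c\varepsilon$ or $\|r\|\ge\tau'\varepsilon$. In the second case,

$$\langle G^\varepsilon s_m,\sigma_m\rangle=\langle r,r+v^\varepsilon-v\rangle\ge(\tau'-1)\varepsilon^2.$$

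Also,

$$\|G^\varepsilon s_m\|\le C\|x_{m+1}-\sigma_m\|\le C(d_m+d_{m+1}).$$

In either case, (5.4) gives $d_m^2+d_{m+1}^2\ge c\varepsilon^2/m$. Summing and using (5.4) again, we find

$$\sum_{N\le m<m_\varepsilon}\frac1m\le C,$$

which proves the claim.

**Claim 2.** $\|x_{m_\varepsilon}\|\le C\Delta$.

Write $m=m_\varepsilon$. If $m\ge N$, the claim follows from Claim 1 and (5.3). Suppose that $m<N$. Use the superscript $0$ for the run with exact data and the same starting points. By (3.16) and (3.3),

$$y_m=y_N^0+R^*\zeta,\qquad\zeta=Rz+\tilde n,$$

where

$$z=\sum_{j<N}\delta_j^0\sigma_j^0-\sum_{j<m}\delta_j\sigma_j,\qquad\tilde n=\Big(\sum_{j<m}\delta_j\Big)n.$$

Applying (5.3) to both runs gives

$$\|y_N^0\|\le C\Delta,\qquad\|z\|\le CN\Delta,\qquad\|\tilde n\|\le C\sqrt N\Delta.$$

By (5.1), $d_m\le\tau\Delta$ and $\|Rx_m\|\le C\varepsilon$. In particular, $\|y_m\|\le2\|x_m\|+\tau\Delta$. The identity

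$$\|\zeta\|^2=\langle y_m-y_N^0,z\rangle+\langle\zeta,\tilde n\rangle$$

now yields $\|\zeta\|\le C\sqrt N(\|x_m\|+\Delta)$. Since $\|k_{m-1}\|\le\phi\|x_m\|+d_m$, we obtain

$$(1-\phi)\|x_m\|^2-d_m\|x_m\|\le\langle x_m,y_m\rangle=\langle x_m,y_N^0\rangle+\langle Rx_m,\zeta\rangle\le C\Delta(\|x_m\|+\Delta).$$

Thus $\|x_m\|\le C\Delta$, as claimed.

As $\varepsilon\to0$, we have $N\to\infty$, and the minimality of $N$ gives $\Delta\le2\psi(N-1)\to0$. If $\psi(m)=m^{-\mu}$, then $N\asymp\varepsilon^{-2/(2\mu+1)}$, and (5.2) follows. □

For $\nu<\nu_\phi$, the error in (5.2) has the classical optimal order for Hölder source conditions [7]. For larger $\nu$, it saturates.

**Corollary 5.1.** *In the example of Theorem 4.1, take $v^\varepsilon=v$. Then, as $\varepsilon\to0$,*

$$\|u_{m_\varepsilon}-u^\star\|\asymp\varepsilon^{(1+3\kappa)/(2+4\kappa)},$$

*although $\xi\in\operatorname{ran}(F^*F)^\nu$ for every $\nu>0$.*

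*Proof.* The exponent equals $2\nu_\phi/(2\nu_\phi+1)$, so the upper bound is (5.2). For the lower bound, insert the estimate for $m_\varepsilon$ from (5.2) into Theorem 4.1. □

For instance, $\phi=4/5$ gives $\nu_\phi=7/8$ and the noise exponent $7/11$.

**Example 5.1.** Let $g$ be proper, convex and lower semicontinuous. Take $K=\operatorname{prox}_g$ and $u_1=\phi Ku_0$. The mapping $I-K$ is the gradient of the Moreau envelope $\tilde g(u)=\min_w\{g(w)+\frac12\|u-w\|^2\}$; see [2]. Lemma 2.1 therefore gives

$$u^\star=\operatorname*{argmin}_{Fu=v}\Big\{\frac{1-\phi}2\|u\|^2+\phi\,\tilde g(u)\Big\}.$$

For $g=k\|\cdot\|_1$, the mapping $K$ is soft thresholding and $\tilde g$ is the Huber function. The inertial step thus supplies a smoothed version of the $\ell_1$ penalty that is missing from (1.4), with an added quadratic term. Theorems 3.1, 3.2 and 5.1 apply equally to a nonexpansive denoiser that comes from no penalty.

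## 6. Conclusions

For consistent unconstrained linear problems, and under the step size condition $(C_3)$, the nonlinear inertial step of [20] can replace the viscosity term. It selects the same kind of solution, converges strongly for every nonexpansive $K$, and regularizes noisy data under a discrepancy rule. The cost of allowing an arbitrary $K$ is saturation at the exponent $\nu_\phi$, which decreases from $1$ to $1/2$ as $\phi$ increases from $0$ to $1$.

We have not treated constraints $M\ne H$, an additional mapping $S$, or the self-adaptive step size of [20]. We also do not know the saturation exponent when $K$ is required to be a gradient. By Theorem 3.2, it is at least $\nu_\phi$.

## References

1. P. Auscher, A. Axelsson, Remarks on maximal regularity, arXiv:0912.4482.
2. H. Bauschke, P. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
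3. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183–202.
4. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
5. Q. Dong, D. Jiang, A. Gibali, A modified subgradient extragradient method for solving the variational inequality problem, *Numer. Algor.*, **79** (2018), 927–940.
6. Y. Drori, S. Sabach, M. Teboulle, A simple algorithm for a class of nonsmooth convex–concave saddle-point problems, *Oper. Res. Lett.*, **43** (2015), 209–214.
7. H. Engl, M. Hanke, A. Neubauer, *Regularization of inverse problems*, Kluwer, 1996.
8. B. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, **35** (1997), 69–76.
9. Q. Jin, Convergence rates of a dual gradient method for constrained linear ill-posed problems, *Numer. Math.*, **151** (2022), 841–871.
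10. Q. Jin, W. Wang, Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals, *Inverse Problems*, **29** (2013), 085011.
11. M. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22** (1934), 77–108.
12. G. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
13. A. Koshelev, *Regularity problem for quasilinear elliptic and parabolic systems*, Lecture Notes in Mathematics 1614, Springer, 1995.
14. Z. Li, W. Shi, M. Yan, A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates, *IEEE Trans. Signal Process.*, **67** (2019), 4494–4506.
15. I. Loris, C. Verhoeven, On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty, *Inverse Problems*, **27** (2011), 125007.
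16. C. Molinari, M. Massias, L. Rosasco, S. Villa, Iterative regularization for low complexity regularizers, arXiv:2202.00420.
17. C. Mooney, Finite time blowup for parabolic systems in two dimensions, *Arch. Ration. Mech. Anal.*, **223** (2017), 1039–1055.
18. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
19. D. Obmann, M. Haltmeier, Convergence analysis of equilibrium methods for inverse problems, arXiv:2306.01421 (version of June 2023).
20. A. Ofem, J. Abuchu, G. Ugwunnadi, H. Nabwey, A. Adamu, O. Narain, Double inertial steps extragadient-type methods for solving optimal control and image restoration problems, *AIMS Mathematics*, **9** (2024), 12870–12905.
21. F. Valentine, A Lipschitz condition preserving extension for a vector function, *Amer. J. Math.*, **67** (1945), 83–93.
22. H. Xu, Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.*, **298** (2004), 279–291.
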